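# Private Convex Empirical Risk Minimization Costs About One Private Sum, for Every Sensitivity Set and Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the geometry of a sensitivity set limits learning with Differential Privacy (DP). Work on optimal noise treats one release of a sum of $n$ vectors from a set $\mathsf S\subset\mathbb R^d$. Training makes many adaptive releases. The best mechanisms for a single release are often biased, so their accuracy need not survive training.

We prove that it survives for convex losses. Let $\mathsf S$ be any compact set with $0\in\mathsf S=-\mathsf S$, and fix any norm invariant under signs and permutations. Consider convex losses with gradients in $\mathsf S$, minimized over the dual unit ball with a public convex regularizer. For $\epsilon\le1$ and $0<\delta\le\epsilon/12$, the optimal excess empirical risk matches the optimal error of one private sum over $\mathsf S$. The reductions in both directions lose a factor $O(\log^3(nd/\delta))$ in the error and in $\epsilon$, and at most $n$ times that factor in $\delta$. For the Euclidean norm, the factors do not depend on $d$, and the learner is an efficient black-box reduction with expected batch size at most two. For the Euclidean norm and convex $\mathsf S$, the equivalence also holds under pure DP, by an inefficient learner. Our main new tool, *decoy sampling*, makes the error of an arbitrary mechanism on small batches lie almost entirely in a fixed box.

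## 1 Introduction

A private training algorithm usually begins by confining each per-example gradient to a set $\mathsf S$, the sensitivity set. Xiao, Wan and Devadas [1] asked which shapes of $\mathsf S$ avoid the curse of dimensionality, and which randomization best fits a given shape. They found the Gaussian noise of least variance for symmetric sets, boxes and products of balls, and used it in DP-SGD. Two obstacles separate such results from the optimal error of learning.

**Biased Mechanisms:** For many sets, Gaussian noise is far from the best way to release a sum. Projection and chaining can remove polynomial factors of the dimension [3, 5]. They do so by introducing bias, which gradient descent does not average away.

**Errors That Do Not Average:** In the Euclidean norm, the mean of $T$ independent centered errors shrinks as $1/\sqrt T$. In the $\ell_1$ norm it may not shrink until $T$ reaches the dimension. Removing the bias is then not enough.

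These obstacles lead to three questions.

a). **Does the cost of one private sum over $\mathsf S$ determine the cost of learning with gradients in $\mathsf S$?**

b). **Can accuracy be transferred from sums to learning without any dependence on the dimension?**

c). **Can this be done efficiently and with small batches?**

### Contributions and Paper Organization

Write $\mathrm{Sum}(\epsilon,\delta)$ for the optimal error of one private sum. Write $\mathrm{Erm}(\epsilon,\delta)$ for the optimal excess risk of convex empirical risk minimization with a public regularizer. Section 2 gives the definitions. Throughout, $0<\epsilon\le1$ and $0\le\delta\le\epsilon/12$.

a). In Section 5, we prove our main theorem. For every $\mathsf S$, every symmetric norm and $\delta>0$, with $\Lambda=O(\log^3(nd/\delta))$,
$$\mathrm{Erm}(\epsilon,\delta)\le\Lambda\cdot\mathrm{Sum}\Big(\frac\epsilon\Lambda,\frac\delta{\Lambda n}\Big),\qquad \mathrm{Sum}(\epsilon,\delta)\le\Lambda\cdot\mathrm{Erm}\Big(\frac\epsilon\Lambda,\frac\delta\Lambda\Big).$$
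This covers every $\ell_p$ geometry, $1\le p\le\infty$. The set $\mathsf S$ need not be related to the norm or to the coordinates, and the losses need not be smooth.

b). In Section 4, we treat the Euclidean norm, where no factor depends on $d$. Up to logarithms and the change in $\delta$, a sensitivity set therefore escapes the curse of dimensionality in convex learning exactly when it does so for one sum. For convex $\mathsf S$, this also holds without a regularizer, and under pure DP.

c). For the Euclidean norm and $\delta>0$, the learner makes $O(n^2)$ black-box calls to a sum mechanism, and its expected batch size is at most two. Its gradient estimates have near-optimal bias and variance, a guarantee that does not need convexity.

Section 3 explains the two obstacles, Section 6 gives applications, and Sections 7 and 8 discuss related works and limitations. Proofs are in the appendices.

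## 2 Preliminaries

**Geometry:** Fix a norm $\|\cdot\|$ on $\mathbb R^d$, and let $W$ be the unit ball of its dual. The set $\mathsf S$ is compact with $0\in\mathsf S=-\mathsf S$, and $R=\max_{z\in\mathsf S}\|z\|$. For a tuple $Z$ of vectors, $\Sigma Z$ is their sum. Absolute values, positive parts, products, quotients and inequalities of vectors are coordinate-wise. The symbols $C$ and $\lesssim$ refer to absolute constants.

**Privacy:** Datasets are $n$-tuples, adjacent when they differ in one entry. A mechanism $M$ is $(\epsilon,\delta)$-DP if $\mathbb P(M(X)\in O)\le e^\epsilon\,\mathbb P(M(X')\in O)+\delta$ for all adjacent $X,X'$ and all events $O$.

**Definition 2.1 (Private Sum).** The error of $M:\mathsf S^n\to\mathbb R^d$ is $\sup_Z(\mathbb E\|M(Z)-\Sigma Z\|^2)^{1/2}$. Its infimum over $(\epsilon,\delta)$-DP mechanisms is $\mathrm{Sum}(\epsilon,\delta)$.

**Definition 2.2 (Private Convex Learning).** Record $i$ is a convex function $f_i:W\to\mathbb R$, with a subgradient $\nabla f_i(w)\in\mathsf S$ at each $w\in W$. The learner also receives a public closed convex function $r:W\to\mathbb R\cup\{\infty\}$ that is finite somewhere. With $F=\sum_if_i$, its excess risk is the supremum over all inputs of
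$$\mathbb E\,(F+r)(\hat w)-\min_W(F+r).$$
The infimum over learners that are $(\epsilon,\delta)$-DP for each $r$ is $\mathrm{Erm}(\epsilon,\delta)$.

The function $r$ can encode any closed convex constraint inside $W$. Dividing either quantity by $n$ gives the usual normalization.

**Lemma 2.3 (Sampling [16] and Composition [17]).** An $(\epsilon_0,\delta_0)$-DP mechanism run on $qn$ records drawn uniformly without replacement is $(q(e^{\epsilon_0}-1),q\delta_0)$-DP. For any $\delta'\in(0,1)$, an adaptive composition of $(\epsilon_t,\delta_t)$-DP mechanisms with fixed parameters and $V=\sum_t\epsilon_t^2$ is
$$\Big(V/2+\sqrt{2V\log(1/\delta')},\ \delta'+\textstyle\sum_t\delta_t\Big)\text{-DP}.$$

**Lemma 2.4 (Two-Point Bound).** Both $\mathrm{Sum}(\epsilon,\delta)$ and $\mathrm{Erm}(\epsilon,\delta)$ are at least $\frac R5\min\{n,\lfloor1/\epsilon\rfloor\}$. This holds even if only $r=0$ is allowed.

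*Proof.* See Appendix A. ∎

## 3 A Warm-Up: Why a Good Sum Is Not a Good Gradient

This section is only motivation. Suppose a mechanism estimates a Euclidean mean with error $\alpha$ when it has the whole privacy budget. Over $T$ steps, each call receives about a $1/\sqrt T$ share of $\epsilon$. Its error may rise to $\alpha\sqrt T$, and all of it may be bias. Balancing this against the optimization error $R/\sqrt T$ gives $\sqrt{R\alpha}$. Our target is $\alpha$.

Now take the $\ell_1$ norm, and modify a mechanism by adding $\pm\alpha$ to one random coordinate. Its error at most doubles, and it gains no bias. Yet the mean of $T\ll d$ such perturbations still has norm about $\alpha$. A general reduction must therefore also change the shape of the error.

## 4 Euclidean Geometry and Multilevel Sampling

### 4.1 Sampling the Batch Size

Algorithm 1 is the telescoping estimator of Blanchet and Glynn [14], which Ghazi et al. [13] used for private optimization with sparse gradients. We show that with level probabilities proportional to $4^{-j}$, it needs nothing from the underlying mechanism except privacy and one error bound.

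A *query* is a tuple $(z_1,\dots,z_n)\in\mathsf S^n$ in which $z_i$ depends only on record $i$ and on earlier answers.

> **Algorithm 1 (Multilevel Sampling).**
> **Input:** a query, and mechanisms $M_0,\dots,M_J$, where $M_j$ takes $2^j$ vectors and $m=2^J\le n$.
> 1. Draw $j\in\{0,\dots,J\}$ with probability $4^{-j}/\kappa$, where $\kappa=\sum_{i=0}^J4^{-i}\in[1,4/3]$.
> 2. Draw a uniformly random ordered batch $Z$ of $2^j$ entries, without replacement.
> 3. If $j=0$, set $D=M_0(Z)$. Otherwise split $Z$ into halves $Z',Z''$ and set $D=M_j(Z)-M_{j-1}(Z')-M_{j-1}(Z'')$, using independent runs.
> 4. **Output** $G=\kappa n2^jD$.

**Lemma 4.1 (Mean and Privacy).** The expected batch size is at most $2$, and $\mathbb EG=\frac nm\mathbb E M_J(Z)$ for a uniform batch $Z$ of size $m$. Let $\delta>0$, and suppose each $M_j$ is $(\epsilon_0,\delta_0)$-DP, where
$$\epsilon_0\le1,\qquad \frac{\epsilon_0m}n\le\frac{\epsilon}{25\log(4n/\delta)},\qquad\delta_0\le\frac\delta{8n}.$$
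Then answering $m^2$ adaptive queries is $(\epsilon,\delta)$-DP.

*Proof.* See Appendix B. ∎

### 4.2 From Sums to Learning and Back

**Theorem 4.2 (Learning from Any Sum Mechanism).** Let the norm be Euclidean, $\delta>0$ and $\lambda=\log(4n/\delta)$. Let $M$ be an $(\epsilon,\delta/(8n))$-DP sum mechanism with error at most $\mathcal E$.

(i) If $n\ge25\lambda$, then for some $T\le n^2$, Algorithm 1 answers $T$ adaptive queries with $(\epsilon,\delta)$-DP, using at most three calls to $M$ per query. Conditionally on the past, each answer satisfies
$$\Big\|\mathbb EG-\sum_iz_i\Big\|+\sqrt{\mathbb E\|G\|^2/T}\lesssim\lambda^{3/2}\mathcal E.$$

(ii) For every $n$, $\ \mathrm{Erm}(\epsilon,\delta)\lesssim\lambda^{3/2}\,\mathrm{Sum}(\epsilon,\delta/(8n))$.

*Proof.* See Appendix C. ∎

With a near-optimal $M$, part (i) is best possible up to the factor $\lambda^{3/2}$ and the change in $\delta$. To see this, take any $(\epsilon,\delta)$-DP procedure whose $T$ answers have conditional bias at most $b$ and second moment at most $v^2$. Ask it the same query $T$ times and average. Orthogonality of martingale differences gives $\mathrm{Sum}(\epsilon,\delta)\le b+v/\sqrt T$.

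The next theorem gives a converse for arbitrary learners.

**Theorem 4.3 (Sums from Any Learner).** For the Euclidean norm, $\delta\ge0$ and $Q=\lceil\log_2\log_2(4n)\rceil$,
$$\mathrm{Sum}(\epsilon,\delta)\le80\,\mathrm{Erm}\Big(\frac\epsilon{2Q},\frac\delta{2Q}\Big).$$
If $\mathsf S$ is convex, this holds even if only $r=0$ is allowed.

*Proof.* See Appendix D. ∎

### 4.3 Pure Differential Privacy

Algorithm 1 relies on advanced composition, which is unavailable when $\delta=0$. The equivalence still holds, by a different and inefficient algorithm.

**Theorem 4.4 (Pure DP).** For the Euclidean norm and convex $\mathsf S$,
$$\mathrm{Erm}(\epsilon,0)\lesssim\log^2(2n)\,\mathrm{Sum}(\epsilon,0).$$

*Proof.* See Appendix E. ∎

## 5 Symmetric Norms and Decoy Sampling

A norm is *symmetric* if it is invariant under sign changes and permutations of the coordinates. The basic example is the top-$k$ norm $\|x\|_{(k)}$, the sum of the $k$ largest entries of $|x|$. Its dual ball is $W_k=\{w:\|w\|_\infty\le1,\ \|w\|_1\le k\}$.

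For a symmetric norm, let $\varphi(k)$ be the norm of a vector with $k$ ones and $d-k$ zeros, and put $c_k=\varphi(k)/k$. Then
$$c_k\|x\|_{(k)}\le\|x\|,\qquad c_kW_k\subseteq W\subseteq\sum_{k'\in\{1,2,4,\dots\},\,k'\le d}c_{k'}W_{k'}.\tag{1}$$
For the inequality, keep the $k$ largest entries of $|x|$ and average over their permutations. The first inclusion is its dual form. For the second, the $k$-th largest entry of $|w|$ is at most $c_k$ when $w\in W$. Hence the entries of ranks $k,\dots,2k-1$ form a vector in $c_kW_k$.

### 5.1 Decoy Sampling

A batch of size $m$ leaves $n-m$ inputs of the sum mechanism unused. We fill them with artificial batches, the *decoys*, and subtract their sum afterwards. If the real batch has the same distribution as the decoys, the mechanism cannot single it out. It then bears only an $m/n$ share of the error whose location depends on the data. A minimax argument removes the distributional assumption.

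**Theorem 5.1 (Confining the Error to a Box).** Let $\epsilon\le1/2$, and let $M$ be an $(\epsilon,\delta)$-DP sum mechanism with error at most $\mathcal E>0$ in the top-$k$ norm. For every $1\le m\le n$, there are a vector $a>0$ with $\|a\|_{(k)}\le300\,\mathcal E$ and an $(L\epsilon,L\delta)$-DP mechanism $M'$ on $\mathsf S^m$, where $L\lesssim\log(2nd)$, such that
$$\mathbb E\big\|\big(|M'(Z)-\Sigma Z|-a\big)_+\big\|_1\lesssim\frac mn\,\mathcal E\qquad\text{for all }Z\in\mathsf S^m.$$
When $m=1$, also $\|(|z|-2a)_+\|_1\lesssim\mathcal E/n$ for all $z\in\mathsf S$.

*Proof.* See Appendix F. ∎

The box $[-a,a]$ does not depend on the data, so errors inside it average coordinate by coordinate. The part outside it need not average at all, because its factor $m/n$ cancels the factor $n/m$ that rescales a batch to the dataset.

### 5.2 The Equivalence

**Theorem 5.2 (Main Theorem).** There is an absolute constant $C$ such that, for every symmetric norm, every $\mathsf S$, $\delta>0$ and $\Lambda=C\log^3(4nd/\delta)$:

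(i) $\mathrm{Erm}(\epsilon,\delta)\le\Lambda\cdot\mathrm{Sum}\big(\epsilon/\Lambda,\ \delta/(\Lambda n)\big)$;

(ii) $\mathrm{Sum}(\epsilon,\delta)\le\Lambda\cdot\mathrm{Erm}\big(\epsilon/\Lambda,\ \delta/\Lambda\big)$.

*Proof.* See Appendices G and H. ∎

Every upper or lower bound for private sums in a symmetric norm thus gives a bound for private convex learning.

## 6 Applications

Let $\omega=\mathbb E\max_{z\in\mathsf S}\langle\xi,z\rangle$, with $\xi\sim\mathcal N(0,I)$, be the Gaussian width of $\mathsf S$.

**Corollary 6.1 (Rates from the Width).** For the Euclidean norm, $\delta>0$ and $\lambda=\log(4n/\delta)$,
$$\frac{\mathrm{Erm}(\epsilon,\delta)}n\lesssim\lambda^{7/4}\sqrt{\frac{R\,\omega}{n\epsilon}},\qquad\frac{\mathrm{Erm}(\epsilon,0)}n\lesssim\log^2(2n)\frac{\omega}{\sqrt{n\epsilon}}.$$

*Proof.* The projection mechanism [3] adds $\sigma\xi$, with $\sigma\lesssim R\sqrt\lambda/\epsilon$, and projects onto $n\cdot\mathrm{conv}(\mathsf S)$. Its error $e$ satisfies $\|e\|^2\le\sigma\langle\xi,e\rangle$, so $\mathbb E\|e\|^2\le\sigma n\omega$. Theorem 4.2 gives the first bound.

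Since $R\lesssim\omega$, the second bound is trivial if $n\epsilon<1$. Otherwise replace $\mathsf S$ by its convex hull and put $\mathcal E=\omega\sqrt{n/\epsilon}$. Sudakov's inequality bounds the logarithm of the covering number at radius $t$ by $C\omega^2/t^2$. This gives condition (2) of Appendix E, which is all that the algorithm there uses. ∎

**Rank-One Gradients:** A linear model with $p$ inputs and $p$ outputs has $d=p^2$ parameters and gradients $uv^{\mathsf T}$. If $\|u\|,\|v\|\le1$, then $\omega\le2\sqrt p$, and the average excess risk is $\tilde O(p^{1/4}/\sqrt{n\epsilon})$. This set contains an orthonormal basis, so no choice of Gaussian covariance improves on isotropic noise, whose DP-SGD bound is $\tilde O(p/(n\epsilon))$. The sample size at which the bound becomes nontrivial falls from about $d^{1/2}/\epsilon$ to about $d^{1/4}/\epsilon$.

**Non-Convex Losses:** Suppose that $\bar F=F/n$ is $\beta$-smooth on $\mathbb R^d$, with per-example gradients in $\mathsf S$ and initial suboptimality at most $\Delta_0$. In the setting of Theorem 4.2(i), put $\alpha=C\lambda^{3/2}\mathcal E/n$. The step $w_{t+1}=w_t-\eta G_t/n$ satisfies
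$$\mathbb E\bar F(w_{t+1})\le\mathbb E\bar F(w_t)-\tfrac\eta2\,\mathbb E\|\nabla\bar F(w_t)\|^2+\tfrac\eta2\alpha^2+\tfrac{\beta\eta^2}2T\alpha^2.$$
Summing and optimizing $\eta$, a uniformly random iterate has $\mathbb E\|\nabla\bar F\|^2\lesssim\alpha^2+\alpha\sqrt{\beta\Delta_0}$. We do not claim that this rate is optimal.

## 7 Related Works

**Sensitivity Geometry:** The geometric study of private sums began with Hardt and Talwar [2]. In the Euclidean norm, near-optimal mechanisms are known up to factors polylogarithmic in $n$, $|\mathsf S|$ and $1/\delta$ [3, 4], at constant accuracy under concentrated or pure DP [5, 6], and among unbiased mechanisms [7]. Wei, Bienstock and Polychroniadou [22] study the asymptotic optimality of Gaussian noise for the Euclidean ball. These results concern one release, and they can serve as inputs to our reductions.

**Private Convex Optimization:** Sharp rates were found separately for Euclidean balls [8] and for other $\ell_p$ geometries [10, 11]. Further upper bounds exploit the constraint set [9] or decay of the gradients across subspaces [12]. Deriving lower bounds for learning from particular hard mean estimation problems is standard [8], as is padding with zeros. Feldman, Guzmán and Vempala [15] reduce convex optimization to mean estimation for statistical queries, where the calls do not share a privacy budget. To our knowledge, no equivalence for an arbitrary gradient set was known under central DP.

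**Bias Reduction:** The closest work is that of Ghazi et al. [13], who combine the estimator of [14] with a specific sparse recovery mechanism in the Euclidean norm. Theorem 4.2 follows their approach and extends it to all sets and mechanisms. That approach does not by itself handle pure DP or norms in which errors fail to average.

**Other Tools:** Hiding one instance among independent ones is familiar from direct-sum arguments in communication complexity. Its use to confine the error of a private mechanism appears to be new. Reducing symmetric norms to top-$k$ norms is standard; see [21].

## 8 Conclusion and Limitations

For every sensitivity set and every symmetric norm, private convex empirical risk minimization and private summation have nearly the same cost. In this setting, the search for a good randomization can be carried out on a single sum, and biased mechanisms are admissible.

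**Limitations:** We compare the two optimal errors and do not give a formula for them. We treat empirical risk only. The decoy distribution is shown to exist but is not computed efficiently, and Theorem 5.2(ii) uses the public regularizer. We do not know whether the equivalence holds for all norms, or whether the logarithmic factors are necessary.

## A Proof of Lemma 2.4

Let $g=\min\{n,\lfloor1/\epsilon\rfloor\}$, and take $z\in\mathsf S$ with $\|z\|=R$. Consider the datasets with $g$ copies of $z$, respectively $-z$, padded with zeros. By group privacy, their output laws satisfy $P(O)\le eP'(O)+eg\delta\le eP'(O)+1/4$. Any test between them therefore errs on one of them with probability at least $\frac{3/4}{1+e}>\frac15$.

For sums, test by choosing the nearer of $\pm gz$. For learning, take the entries as gradients of linear losses and test by the sign of $\langle z,\hat w\rangle$. In both cases, a wrong test implies an error of at least $gR$. ∎

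## B Proof of Lemma 4.1

The expected batch size is $\sum_j2^{-j}/\kappa\le2$. Let $\mu_j=n2^{-j}\,\mathbb EM_j(Z)$ for a uniform batch of size $2^j$. Each half of a uniform batch is uniform. Hence level $0$ contributes $\mu_0$ to $\mathbb EG$, and level $j\ge1$ contributes $\mu_j-\mu_{j-1}$. The total is $\mu_J$.

The levels $j_1,\dots,j_{m^2}$ are independent of the data, so condition on them. One entry of a batch affects at most two calls. Since $e^{2\epsilon_0}-1\le7\epsilon_0$, Lemma 2.3 shows that step $t$ is DP with
$$\epsilon_t=7\epsilon_02^{j_t}/n,\qquad\delta_t=2\delta_02^{j_t}/n.$$

Put $\lambda=\log(4n/\delta)$. The variables $X_t=4^{j_t}/m^2$ are independent, lie in $[0,1]$, and have total mean at most $J+1\le1.5\lambda$. Thus $\mathbb E\exp(\sum_tX_t)\le e^{3\lambda}$, and $\sum_tX_t\le4\lambda$ except with probability $\delta/4$. On this event,
$$V=\sum_t\epsilon_t^2\le196\lambda\Big(\frac{\epsilon_0m}n\Big)^2\le\frac{196\,\epsilon^2}{625\,\lambda},$$
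so $V/2+\sqrt{2V\log(4/\delta)}\le0.16\epsilon+0.8\epsilon\le\epsilon$.

Apply composition with $\delta'=\delta/4$ and average over the levels. The additive privacy parameter is at most $\delta/4+\delta/4+\mathbb E\sum_t\delta_t\le\delta/2+4\delta_0m^2/n\le\delta$. ∎

## C Proof of Theorem 4.2

We first record a form of composite mirror descent [18].

**Lemma C.1.** Let $\mathcal V$ be compact and convex, let $F$ be convex on $\mathcal V$, and let $r$ be closed, convex and finite somewhere on $\mathcal V$. Let $\Psi$ be differentiable and $1$-strongly convex for a norm $N$, with Bregman divergence $B_\Psi\le H^2$ on $\mathcal V$. Put $\mathrm{osc}(x)=\max_{v,v'\in\mathcal V}\langle x,v-v'\rangle$. Start at a minimizer $v_1$ of $r$, and set
$$v_{t+1}=\arg\min_{v\in\mathcal V}\ \langle G_t,v\rangle+r(v)+B_\Psi(v,v_t)/\eta.$$
Suppose that $G_t=G_t'+G_t''$ and that, conditionally on the past,
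$$\mathbb EN_*(G_t')^2\le U^2,\qquad\mathbb E\,\mathrm{osc}(G_t'')\le b_1,\qquad\mathrm{osc}(\mathbb EG_t-g_t)\le b_2,$$
where $N_*$ is the dual norm and $g_t$ is a subgradient of $F$ at $v_t$. With $\eta=(H/U)\sqrt{2/T}$, the average of $v_1,\dots,v_T$ has expected excess value of $F+r$ at most $HU\sqrt{2/T}+b_1+b_2$.

*Proof.* For any $u\in\mathcal V$, optimality of $v_{t+1}$ gives
$$\langle G_t,v_{t+1}-u\rangle+r(v_{t+1})-r(u)\le\frac{B_\Psi(u,v_t)-B_\Psi(u,v_{t+1})-B_\Psi(v_{t+1},v_t)}\eta.$$
Strong convexity gives
$$\langle G_t,v_t-v_{t+1}\rangle\le B_\Psi(v_{t+1},v_t)/\eta+\tfrac\eta2N_*(G_t')^2+\mathrm{osc}(G_t'').$$
Add these, sum over $t$, and use $r(v_1)\le r(v_{T+1})$. In expectation, replacing $G_t$ by $g_t$ costs at most $b_2$ per step. Convexity then gives the bound $H^2/(\eta T)+\eta U^2/2+b_1+b_2$. ∎

*Proof of Theorem 4.2.* Lemma 2.4 gives $R\le5\mathcal E$.

(i) Let $m$ be the largest power of two with $m\le n/(25\lambda)$, and let $T=m^2$. Let $M_j$ run $M$ on its batch padded with zeros. Lemma 4.1 gives privacy, and bias at most $(n/m)\mathcal E\le50\lambda\mathcal E$.

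At a level $j\ge1$, the true sums cancel in $D$, so $\mathbb E[\|D\|^2\mid j]\le9\mathcal E^2$. At level $0$, the bound is $(R+\mathcal E)^2\le36\mathcal E^2$. Therefore
$$\frac{\mathbb E\|G\|^2}T=\frac{\kappa n^2}{m^2}\sum_{j=0}^J\mathbb E[\|D\|^2\mid j]\lesssim\lambda^3\mathcal E^2.$$

(ii) If $n<25\lambda$, a minimizer of $r$ has excess risk at most $2nR\lesssim\lambda\mathcal E$. Otherwise query $z_i=\nabla f_i(v_t)$ at step $t$, and apply Lemma C.1 with $\mathcal V=W$, $\Psi=\frac12\|\cdot\|^2$ and $G_t''=0$. Take the infimum over $M$. ∎

## D Proof of Theorem 4.3

Put $\epsilon_0=\epsilon/(2Q)$, and take an $(\epsilon_0,\delta/(2Q))$-DP learner with excess risk at most $A>0$. If $n\le1/\epsilon_0$, Lemma 2.4 shows that the output $0$ has error $nR\le5A$. Otherwise the lemma gives $R\le5A$ and $R/\epsilon_0\le10A$.

We maintain an estimate $y$ of $s=\sum_iz_i$, initially $0$. Write $\Delta=s-y$. Each of $Q$ rounds has two steps.

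First, run the learner with $f_i(w)=-\langle z_i,w\rangle$ and $r(w)=\langle y,w\rangle$. If $\mathsf S$ is convex, we can instead project $y$ onto $n\mathsf S$, which does not increase $\|\Delta\|$, and use $f_i(w)=\frac12\langle y/n-z_i,w\rangle$ with $r=0$. In either case, the output satisfies $\mathbb E[\|\Delta\|-\langle\Delta,w\rangle]\le2A$ conditionally on the past.

Second, replace $y$ by $y+(\|\Delta\|+\zeta)w$, where $\zeta$ is Laplace noise of scale $2R/\epsilon_0$. The number $\|\Delta\|$ has sensitivity at most $2R$, so all rounds together are $(\epsilon,\delta)$-DP.

Since $\|w\|\le1$, we have $\|\Delta-\|\Delta\|w\|^2\le2\|\Delta\|(\|\Delta\|-\langle\Delta,w\rangle)$. Also $\mathbb E\zeta^2\le800A^2$. The root-mean-square error $U_t$ after round $t$ thus obeys
$$U_{t+1}^2\le4AU_t+800A^2.$$
With $x_t=\max\{1,U_t/(40A)\}$, this gives $x_{t+1}\le\sqrt{x_t}$. As $x_0\le n$, we obtain $x_Q\le2$. ∎

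## E Proof of Theorem 4.4

Take an $(\epsilon,0)$-DP sum mechanism with error at most $\mathcal E>0$. If $n\epsilon\le1$, then $nR\le5\mathcal E$ and a minimizer of $r$ suffices. Assume $n\epsilon>1$. Write $\mathcal C(K,K')$ for the number of translates of $K'$ needed to cover $K$. We claim that
$$R/\epsilon\lesssim\mathcal E,\qquad\log\mathcal C(\mathsf S,tW)\lesssim1+\epsilon\mathcal E/t\quad\text{for }t\ge5\mathcal E/n.\tag{2}$$

The first bound is Lemma 2.4. The second is the packing argument of [2]. Let $P\subseteq\mathsf S$ be $t$-separated, and let $g=\lceil5\mathcal E/t\rceil\le n$. On $g$ copies of $z\in P$, padded with zeros, the output is within $2\mathcal E$ of $gz$ with probability at least $3/4$. These balls are disjoint. Group privacy relative to the all-zero dataset gives $\frac34|P|e^{-g\epsilon}\le1$, which proves (2).

Let $h(w)=\max_{z\in\mathsf S}\langle z,w\rangle$ and $\mathsf S^\circ=\{h\le1\}$. Every loss is $1$-Lipschitz for the seminorm $h$. The duality theorem of Artstein, Milman and Szarek [19], applied in the span of $\mathsf S$, gives absolute constants $c,C>0$ with
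$$\log\mathcal C(W,t\mathsf S^\circ)\le C\log\mathcal C(\mathsf S,ctW).$$
So $W$ is covered by $\exp(O(1+\epsilon\mathcal E/t))$ balls of $h$-radius $t$ whenever $t\ge t_*=5\mathcal E/(cn)$.

Let $t_i=R2^{-i}$, and let $I\lesssim\log(2n)$ be the least $i\ge0$ with $t_i\le2t_*$. Start from the cell $W$, which has $h$-radius $t_0$. At step $i=1,\dots,I$, intersect the current cell with the closed balls of a fixed cover of radius $t_i$. Keep the pieces on which $r$ is finite somewhere, and score each by the minimum of $F+r$ on it. Choose the next cell by the exponential mechanism [20] with parameter $\epsilon/I$.

Replacing a record changes $F$ by a function whose oscillation on the current cell is at most $4t_{i-1}$. Up to a common shift, which the exponential mechanism ignores, the scores therefore have sensitivity $2t_{i-1}$. The algorithm is thus $(\epsilon,0)$-DP, and step $i$ raises the minimum over the cell by
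$$O\Big(\frac{It_i}\epsilon\Big(1+\frac{\epsilon\mathcal E}{t_i}\Big)\Big)$$
in expectation. These terms sum to $O(IR/\epsilon+I^2\mathcal E)$. Finally, output a minimizer of $r$ on the last cell, at a further cost of at most $2nt_I\lesssim\mathcal E$. ∎

## F Proof of Theorem 5.1

Lemma 2.4, applied to the top-$k$ norm, gives $\|z\|_\infty\le5\mathcal E$ on $\mathsf S$. Round each input to a finite subset of $\mathsf S$ that contains $0$, moving it by at most $\mathcal E/n$ in $\ell_1$. Both conclusions tolerate this change, so we may assume that $\mathsf S$ is finite. By permuting the inputs at random, we may also assume that the law of $M$ does not depend on their order.

**Step 1: a known distribution.** Let $h=\lfloor n/m\rfloor\ge n/(2m)$, and let $\pi$ be a distribution on $\mathsf S^m$. On input $Z_1$, the mechanism $M_\pi$ draws $Z_2,\dots,Z_h$ independently from $\pi$. It runs $M$ on all $h$ batches, padded with zeros, and subtracts $\Sigma Z_2+\dots+\Sigma Z_h$. It is $(\epsilon,\delta)$-DP, and its error $e$ equals the error of $M$. Put
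$$\tau=\|e\|_{(k)}/k,\qquad Y=(|e|-\tau\mathbf 1)_+.$$
The vector $Y$ is supported on the $k$ largest entries of $|e|$, so $\|Y\|_1\le\|e\|_{(k)}$. For every $Z\in\mathsf S^m$ and coordinate $l$, define the quantile
$$u^\pi_l(Z)=\min\{t\ge0:\ \mathbb P(Y_l>t\mid Z_1=Z)\le1/12\}.$$

Now draw $Z_1$ from $\pi$ as well, and set $x^\pi=24\,\mathbb EY$. Then $\|x^\pi\|_1\le24\mathcal E$. Fix $l$ and $t\ge x_l^\pi$, and write
$$P_t=\mathbb P(Y_l>t)\le1/24,\qquad\psi(Z)=\mathbb P(Y_l>t\mid Z_1=Z).$$
By symmetry, $\psi(Z_b)-P_t$ is the orthogonal projection of $\mathbf 1\{Y_l>t\}-P_t$ onto the centered functions of $Z_b$, for each $b\le h$. These $h$ subspaces are mutually orthogonal, because the batches are independent. Bessel's inequality gives
$$h\,\mathrm{Var}_\pi(\psi)\le P_t.$$
If $u_l^\pi(Z)>t$, then $\psi(Z)-P_t>1/24$. By Chebyshev's inequality, $\pi(u_l^\pi>t)\le576P_t/h$. Integrating over $t\ge x_l^\pi$ and summing over $l$ yields
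$$\mathbb E_{Z\sim\pi}\,v^\pi(Z)\le576\,\mathcal E/h,\qquad\text{where }v^\pi(Z)=\|(u^\pi(Z)-x^\pi)_+\|_1.\tag{3}$$

**Step 2: all inputs at once.** View each $v^\pi$ as a vector indexed by the finite set $\mathsf S^m$. We claim that the convex hull of these vectors meets the open convex set $\{v:\max_Zv(Z)<577\mathcal E/h\}$. Otherwise a separating hyperplane gives a distribution $\pi_0$ with $\mathbb E_{Z\sim\pi_0}v^\pi(Z)\ge577\mathcal E/h$ for all $\pi$. Taking $\pi=\pi_0$ contradicts (3).

Hence there is a finitely supported distribution $\nu$ over distributions $\pi$ such that $\mathbb E_{\pi\sim\nu}v^\pi(Z)<577\mathcal E/h$ for every $Z$. Define
$$a=\frac{12\mathcal E}k\mathbf 1+12\,\mathbb E_\nu x^\pi,\qquad b(Z)=12\,\mathbb E_\nu(u^\pi(Z)-x^\pi)_+.$$
Then $\|a\|_{(k)}\le300\mathcal E$ and $\|b(Z)\|_1\lesssim\mathcal Em/n$.

Let $M_\nu$ draw $\pi\sim\nu$ and run $M_\pi$. It is $(\epsilon,\delta)$-DP. For fixed $Z$ and $l$, each of the events
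$$\tau>12\mathcal E/k,\qquad Y_l>u_l^\pi(Z),\qquad u_l^\pi(Z)>12\,\mathbb E_\nu u_l^\pi(Z)$$
has probability at most $1/12$. Since $|e_l|\le\tau+Y_l$,
$$\mathbb P\big(|M_\nu(Z)-\Sigma Z|_l\le a_l+b_l(Z)\big)\ge3/4.\tag{4}$$

**Step 3: medians.** Let $L$ be the least odd integer with $L\ge8\log(2nd)$. Let $M'$ take the coordinate-wise median of $L$ independent runs of $M_\nu$, and clip each coordinate to $[-5m\mathcal E,5m\mathcal E]$. It is $(L\epsilon,L\delta)$-DP.

By Hoeffding's inequality, the error in coordinate $l$ exceeds $a_l+b_l(Z)$ with probability at most $e^{-L/8}\le1/(nd)$. It never exceeds $10m\mathcal E$. The expectation in the theorem is therefore at most $\|b(Z)\|_1+10\mathcal Em/n\lesssim\mathcal Em/n$.

Finally let $m=1$, and apply (4) to the adjacent inputs $z$ and $0$. If the two resulting intervals for coordinate $l$ were disjoint, privacy would give $3/4\le e^{1/2}/4+\delta$, which is false. Hence $|z|\le2a+b(z)+b(0)$, which proves the last claim. ∎

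## G Proof of Theorem 5.2(i)

Put $\lambda=\log(4nd/\delta)$. Take an $(\epsilon/\Lambda,\delta/(\Lambda n))$-DP sum mechanism with error at most $\mathcal E>0$. Below, $k$ ranges over the $O(\lambda)$ powers of two up to $d$. By (1), the error in the top-$k$ norm is at most $\mathcal E_k=\mathcal E/c_k$.

**The gradient estimate.** Let $m=2^J$ be the largest power of two with $m\le n$, and let $T=m^2$. For each $k$ and each $j\le J$, Theorem 5.1 gives a mechanism $M_j^k$ on $\mathsf S^{2^j}$ and a vector $a^{k,j}$. Put $a^k=\sum_ja^{k,j}$, so that $\|a^k\|_{(k)}\lesssim\lambda\mathcal E_k$.

Run Algorithm 1 with the stacked mechanisms $M_j=(M_j^k)_k$. Each has privacy parameters $O(\lambda^2)\cdot(\epsilon/\Lambda,\delta/(\Lambda n))$. If $C$ is large enough, Lemma 4.1 makes $T$ queries $(\epsilon,\delta)$-DP.

Write $D=(D^k)_k$ and $G=(G^k)_k$. At a level $j\ge1$, $D^k$ is a signed sum of three errors. At level $0$, it is one error plus one element of $\mathsf S$. In both cases, Theorem 5.1 gives
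$$\mathbb E\big[\|(|D^k|-3a^k)_+\|_1\ \big|\ j\big]\lesssim2^j\mathcal E_k/n.$$
Split $D^k$ into its clipping to $[-3a^k,3a^k]$ and the remainder, and split $G^k=G'^k+G''^k$ accordingly. Averaging over the level gives
$$\mathbb E\|G'^k/a^k\|_\infty^2\le9\kappa n^2(J+1)\lesssim\lambda n^2,\qquad\mathbb E\|G''^k\|_1\lesssim\sum_{j=0}^J\frac n{2^j}\cdot\frac{2^j\mathcal E_k}n\lesssim\lambda\mathcal E_k.\tag{5}$$
By Lemma 4.1, only the top level contributes bias. Since $n/m\le2$,
$$\Big\|\mathbb EG^k-\sum_iz_i\Big\|_{(k)}\lesssim\|a^{k,J}\|_{(k)}+\mathcal E_k\lesssim\mathcal E_k.\tag{6}$$

**The optimization.** Let
$$\mathcal V=\Big\{v=(v^k)_k:\ v^k\in c_kW_k,\ \ w(v):=\sum_kv^k\in W\Big\}.$$
By (1), $w(\mathcal V)=W$, so it suffices to minimize $(F+r)(w(v))$. A subgradient of $F(w(v))$ has $\sum_i\nabla f_i(w(v))$ in every block. At step $t$ we therefore query $z_i=\nabla f_i(w(v_t))$.

Let $p=1+1/\log(ed)$, and set
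$$N(v)^2=\sum_k\|a^kv^k\|_p^2,\qquad\Psi=\frac{N^2}{2(p-1)}.$$
The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$, so $\Psi$ is $1$-strongly convex for $N$. On $\mathcal V$,
$$\|a^kv^k\|_p\le\|a^kv^k\|_1\le c_k\|a^k\|_{(k)}\lesssim\lambda\mathcal E.$$
Since $B_\Psi(u,v)\le(N(u)+N(v))^2/(2(p-1))$, we can take $H\lesssim\lambda^2\mathcal E$.

The exponent $q$ dual to $p$ satisfies $\|\cdot\|_q\le e\|\cdot\|_\infty$. By (5), we can take $U\lesssim\lambda n$. Moreover,
$$\mathrm{osc}(x)\le2\sum_kc_k\|x^k\|_{(k)}\le2\sum_kc_k\|x^k\|_1.$$
Thus (5) gives $b_1\lesssim\lambda^2\mathcal E$, and (6) gives $b_2\lesssim\lambda\mathcal E$. As $T\ge n^2/4$, Lemma C.1 bounds the excess risk by $O(\lambda^3\mathcal E)$. The implied constant does not depend on the constant $C$ in $\Lambda$, so the claim follows for large $C$. ∎

## H Proof of Theorem 5.2(ii)

Take an $(\epsilon/\Lambda,\delta/\Lambda)$-DP learner with excess risk at most $A>0$. Lemma 2.4 gives $R\le5A$. Let $s=\sum_iz_i$, whose coordinates are bounded by $\rho=nR/\varphi(1)$. We maintain an estimate $y$, initially $0$, and write $\Delta=s-y$. The learner will drive a binary search in all coordinates at once.

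**The procedure.** There are stages $k=k_0,k_0/2,\dots,1$, where $k_0=2^{\lceil\log_2d\rceil}$. Each stage has $K=\lceil\log_2(2nd)\rceil$ rounds. Let $Q\lesssim\log^2(2nd)$ be the total number of rounds, and put
$$k'=\min\{2k,d\},\qquad\gamma_k=\frac{16QA}{kc_{k'}},\qquad\theta_{k_0}=0,\qquad\theta_{k/2}=\theta_k+3\gamma_k.$$
In stage $k$, let $t=\theta_k+\gamma_k$. Round $u=0,\dots,K-1$ proceeds as follows.

1. Run the learner with $f_i(w)=-\langle z_i,w\rangle$. Take $r(w)=\langle y,w\rangle+t\|w\|_1$ on $c_{k'}W_{k'}$, and $r=\infty$ elsewhere.
2. Divide its output by $c_{k'}$ to obtain $v\in W_{k'}$. Let $\sigma_l=\mathrm{sign}(v_l)$ if $|v_l|>1/2$, and $\sigma_l=0$ otherwise.
3. Replace $y$ by $y+\rho2^{-u}\sigma$.

At the end of each stage, clip $y$ to $[-\rho,\rho]^d$.

**One round.** Suppose that at most $k'$ coordinates have $|\Delta_l|>t$. Then the learner's realized excess value is $c_{k'}\sum_l\Gamma_l$, where
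$$\Gamma_l=(|\Delta_l|-t)_+-\Delta_lv_l+t|v_l|\ge0.$$
Call coordinate $l$ *wrong* if one of the following holds:

- $|\Delta_l|\le t-\gamma_k$ and $\sigma_l\ne0$;
- $|\Delta_l|\ge t+\gamma_k$ and $\sigma_l\ne\mathrm{sign}(\Delta_l)$;
- $\sigma_l\Delta_l<0$.

In these cases $\Gamma_l$ is at least $(t-|\Delta_l|)/2$, $(|\Delta_l|-t)/2$ and $t/2$, respectively. So every wrong coordinate has $\Gamma_l\ge\gamma_k/2$.

**One stage.** By Markov's inequality, with probability at least $3/4$ the excess values of all rounds total at most $4QA$. Work on this event. We show by induction that, when stage $k$ starts, at most $k$ coordinates have $|\Delta_l|>\theta_k$. This is trivial for $k_0$.

A coordinate with $|\Delta_l|\le\theta_k$ does not move until it is wrong. So, while at most $k/2$ coordinates have been wrong in this stage, at most $\min\{3k/2,d\}\le k'$ exceed $t$, and the analysis above applies to the next round. The number that have been wrong through that round is then at most
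$$\frac{2\cdot4QA}{c_{k'}\gamma_k}=\frac k2.$$
Thus at most $k/2$ coordinates are ever wrong in the stage, and at most $3k/2$ change.

A coordinate that is never wrong in the stage satisfies $|\Delta_l|\le t+\gamma_k+2\rho2^{-u}$ before round $u$. This holds for $u=0$. It is preserved because every step is taken toward zero, and a step must be taken when $|\Delta_l|\ge t+\gamma_k$. Since $c_{k'}\le\varphi(1)$ and $k\le2d$,
$$2\rho2^{-K}\le\frac{5A}{d\,\varphi(1)}\le\gamma_k.$$
Such a coordinate therefore ends with $|\Delta_l|\le\theta_{k/2}$, and clipping does not increase this. The induction is complete.

**The final error.** At the end, no coordinate of $|\Delta|$ exceeds $\theta_{1/2}$. Stages $k,k/2,\dots,1$ change at most $3k$ coordinates in total, so at most $4k$ exceed $\theta_k$. Also $\varphi(\min\{4k,d\})\le2\varphi(k')\le4kc_{k'}$. Hence
$$\|\Delta\|\le\sum_k3\gamma_k\,\big\|\mathbf 1\{|\Delta|>\theta_k\}\big\|\le192\,QA\,(1+\log_2k_0)=:B\lesssim A\log^3(2nd).$$

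Repeat the whole procedure $O(\log(2n))$ times independently. Output a result that has norm at most $nR+B$ and is within $2B$ of more than half of the results. If there is none, output $0$.

Except with probability $n^{-2}$, more than half of the results are within $B$ of $s$, and then the error is at most $3B$. The error never exceeds $2nR+B$. Its root mean square is therefore $O(B+R)=O(A\log^3(2nd))$. We called the learner $O(\log^3(2nd))\le\Lambda$ times, so basic composition gives $(\epsilon,\delta)$-DP. ∎
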